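# Query Answering for Resource-Based Answer Sets: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costantini and Formisano state that their top-down procedure, RAS-XSB-resolution, is correct and complete for resource-based answer set semantics. We show that this statement is false as printed: a program of three rules refutes it under both of their descriptions of the semantics. We therefore amend the semantics, so that it agrees with the well-founded model and always has a model, and we revise the procedure. For the amended notions we prove correctness and completeness on all finite ground normal programs. When the semantics is described by maximal consistently supported sets, the proof needs a single invariant of the table. When it is described layer by layer, we use a layered version of the procedure and one more lemma.

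## 1 Introduction

In answer set programming (ASP), the solutions of a problem are the answer sets of a logic program [GL88]. Answering a single query top-down is difficult in this setting, because a rule unrelated to the query can destroy every answer set. In the terminology of [D95], the semantics lacks *Relevance*. Some goal-directed methods keep the semantics and either restrict the programs or add consistency checks [BPS08, MG14]. Others relax the semantics so that models always exist, as with the ι-answer sets of [GGMS09] and the layered models of [PP09].

Resource-based answer set semantics (RAS) [CF15] belongs to the second group. Its guiding idea is that a proof which uses *not A* gives up the right to derive *A*. In [CF16], Costantini and Formisano equip RAS with a tabled procedure, RAS-XSB-resolution, built on XSB-resolution for the well-founded semantics. Their main result [CF16, Theorem 3.1] says that a query *A* succeeds from the initial table exactly when some resource-based answer set contains *A*. Their proof, the only one we know, treats acyclic, cyclic and standalone programs in turn, follows the iterations of a guarded consequence operator, and ends with an induction on program components.

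That statement cannot be proved as it stands. Consider

$$P_1=\{\;b\leftarrow \mathit{not}\ c.\quad c\leftarrow \mathit{not}\ d.\quad d\leftarrow d,\,b.\;\}$$

In the well-founded model $d$ is false, $c$ is true and $b$ is false, so the query $b$ fails. Yet $\{b\}$ is a resource-based answer set according to [CF16].

What we give is therefore a short proof of a corrected theorem. The semantics is described in [CF16] in two ways, which are presented as equivalent but are not, and we treat both. In summary:

- The printed theorem fails under both descriptions (Proposition 2.1).
- For maximal consistently supported sets that contain the well-founded true atoms, a revised procedure with three cases is correct and complete (Theorem 3.1). The proof uses no classification of cycles, no guarded operator and no decomposition of the program.
- For the amended layer-by-layer description, a layered procedure that calls the first one is correct and complete, whichever layering is chosen (Theorem 3.2).

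The closest earlier argument is that for ι-answer sets [GGMS09], which correspond to the justified extensions of [Ł88]. It rests on the fact that a consistent partial derivation extends to a maximal one, and our proof of Theorem 3.1 adapts this idea. Ordering atoms by their supports goes back to [F94], and the corresponding induction appears, for example, in [MR11]. Treating negative literals as hypotheses comes from [EK89]. The layered procedure combines splitting [LT94] with the idea of defeating every proof of an atom, found in [EK89] and in the counter-supports of [BPS08].

Section 2 presents the semantics and its amendment, Section 3 the procedure and its properties, and Section 4 concludes. Proofs are in the appendices. As in [CF16], programs are finite, ground and normal, and constraints are not part of a program.

## 2 Background on Resource-Based Answer Sets

Let $\Pi$ be a program and $S$ its set of atoms. A set $M\subseteq S$ *satisfies* $A$ if $A\in M$, and satisfies $\mathit{not}\ A$ if $A\notin M$. These two literals are *complements* of each other. We write $M\models T$ if $M$ satisfies every literal in $T$.

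Let $\Gamma(I)$ be the least model of the Gelfond–Lifschitz reduct $\Pi^I$. The operator $\Gamma$ reverses inclusions. The true and false atoms of the well-founded model [VRS91] form disjoint sets $W^+$ and $W^-$, and by [V93]

$$W^+=\Gamma(S\setminus W^-),\qquad S\setminus W^-=\Gamma(W^+).\tag{1}$$

XSB-resolution succeeds exactly on $W^+$ and fails exactly on $W^-$ [CW96]. We put $W=W^+\cup\{\mathit{not}\ A: A\in W^-\}$.

**Definition 2.1.** A set $M$ of atoms is *consistently supported* if it has a *support list*: an enumeration $A_1,\dots,A_m$ of $M$ with rules $\rho_1,\dots,\rho_m$ such that $\rho_j$ has head $A_j$, its body is satisfied by $M$, and its positive body atoms are among $A_1,\dots,A_{j-1}$. An *MCS* is an inclusion-maximal consistently supported set.

This is equivalent to the notion in [CF16] (see Appendix A). Induction along a support list gives $M\subseteq\Gamma(M)$. If also $W^+\subseteq M$, then $M\subseteq\Gamma(M)\subseteq\Gamma(W^+)=S\setminus W^-$. Hence

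$$M\text{ consistently supported and }W^+\subseteq M\quad\Longrightarrow\quad M\models W.\tag{2}$$

The two descriptions of resource-based answer sets in [CF16] are the following.

- The *flat* description [CF16, Theorem B.1] says that they are the MCSs.
- The *layered* description [CF16, Definitions B.5 and B.6] builds them one component at a time. For each component, simplified by the earlier choices, one takes an MCS of the form $\hat\Gamma(I)$. The operator $\hat\Gamma$ is recalled in Appendix A.

**Proposition 2.1.** *Take the semantics and the procedure as printed in [CF16].*

*(a) Under both descriptions, $\{b\}$ is a resource-based answer set of $P_1$, but the query $b$ fails.*

*(b) Under the layered description, the following program $P_2$ has no resource-based answer set, but the query $e$ succeeds.*

$$\begin{array}{llll}
x\leftarrow\mathit{not}\ y. & y\leftarrow\mathit{not}\ z. & z\leftarrow\mathit{not}\ x. & x\leftarrow x,\,m.\\
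m\leftarrow x,\,\mathit{not}\ z.\quad & m\leftarrow y,\,\mathit{not}\ x.\quad & m\leftarrow z,\,\mathit{not}\ y.\quad & e.
\end{array}$$

XSB-resolution alone decides both queries, so neither example depends on how the procedure treats undefined atoms.

Part (a) shows that, if the verdicts of XSB are kept, the semantics must be made to respect the well-founded model. This is an intended property of RAS [CF16, Appendix B; C19, Section 5]. Part (b) shows that discarding sets is not enough in the layered description, so there we also drop the requirement of having the form $\hat\Gamma(I)$. The next two definitions make these changes.

**Definition 2.2 (Flat RAS).** A *flat resource-based answer set* of $\Pi$ is an MCS that contains $W^+$.

A *layering* is a partition $C_1,\dots,C_n$ of $S$ such that each rule with head in $C_i$ mentions only atoms of $S_i=C_1\cup\dots\cup C_i$, where $S_0=\emptyset$. The finest layerings consist of the strongly connected components of the dependency graph.

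Let $\Pi_i$ be the set of rules with head in $C_i$, and $W_i$ the set of literals of $W$ over $S_i$. For $Y\subseteq S_{i-1}$, the program $\Pi_i[Y]$ results from evaluating in $Y$ the body literals over $S_{i-1}$: rules with a false literal are deleted, and true literals are erased.

**Definition 2.3 (Layered RAS).** An *$i$-candidate over $Y$* is a set $N\subseteq C_i$ that is consistently supported for $\Pi_i[Y]$ and has $Y\cup N\models W_i$. The only *$0$-set* is $\emptyset$. An *$i$-set* is a union $Y\cup N$ of an $(i-1)$-set $Y$ and a maximal $i$-candidate $N$ over $Y$. The *layered resource-based answer sets* are the $n$-sets.

By (2), the two definitions coincide when $n=1$.

Both retain the ordinary answer sets. An answer set $M$ satisfies $W$ [VRS91] and is consistently supported. It is maximal because a consistently supported $M'\supseteq M$ has $M'\subseteq\Gamma(M')\subseteq\Gamma(M)=M$. The same argument applies in each layer, since $M\cap C_i$ is an answer set of $\Pi_i[M\cap S_{i-1}]$ [LT94].

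## 3 A Revised Top-down Proof Procedure

The procedure keeps a table of the atoms proved and the negative literals assumed so far.

**Definition 3.1 (Table).** A *table* is a set of literals with no complementary pair. The *initial table* is $W$.

The initial entries need not be computed beforehand. XSB-resolution can supply each one when it is looked up.

**Definition 3.2 (Revised RAS-XSB-resolution).** A call of a literal $L$ on a table $T$ proceeds by the first case that applies.

1. *Look-up.* If $L\in T$, the call succeeds and leaves $T$. If the complement of $L$ is in $T$, it fails.
2. *Hypothesis.* If $L$ is negative, the call succeeds and leaves $T\cup\{L\}$.
3. *Resolution.* Here $L$ is an atom $A$. The call fails if it is nested in another call of $A$, or if no rule has head $A$. Otherwise such a rule is selected and its body is called on $T$. If the body succeeds, leaving $T'$, and $\mathit{not}\ A\notin T'$, the call succeeds and leaves $T'\cup\{A\}$. If not, it fails.

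The literals of a list are called in order, each on the table left by its predecessor. After a failure, the procedure returns to the latest rule selection with an untried alternative and restores the table of that moment. Thus a list *succeeds* if some sequence of rule selections makes all its calls succeed. A *query* is a list of atoms, called on the initial table.

The search always terminates, since nested resolution steps concern distinct atoms and there are finitely many rules.

For example, take the cycle $x\leftarrow\mathit{not}\ y.\ \ y\leftarrow\mathit{not}\ z.\ \ z\leftarrow\mathit{not}\ x$, where $W=\emptyset$. The query $x$ succeeds and leaves $\{\mathit{not}\ y,\,x\}$. On this table both $y$ and $z$ fail, in accordance with the MCS $\{x\}$.

Definition 3.2 differs from Definitions 3.3–3.6 of [CF16] in three respects.

- Any undefined atom not yet proved may be assumed false. In [CF16], it must fail or its derivations must lead back to its own negation.
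- Failures other than those of XSB are not tabled, and the auxiliary atoms *yesA* are not needed.
- Backtracking restores the whole table, whereas [CF16] keeps proved atoms.

To see why the last change matters, consider $q\leftarrow a,b.\ \ q\leftarrow b.\ \ a\leftarrow\mathit{not}\ b.\ \ b\leftarrow\mathit{not}\ a$. Trying the first rule for $q$ puts $a$ in the table. If $a$ stayed there it would block the second rule, although $\{b,q\}$ is an answer set.

For the layered semantics, a rule may rely on hypotheses only within its own layer. Its literals from lower layers must be established separately. Let $Q_i$ consist of $\Pi_i$ and one fact for each atom of $S_{i-1}$.

**Definition 3.3 (Local proof).** An *$i$-proof* of $X\subseteq C_i$ is a table left by a successful call of the atoms of $X$, in a fixed order, with program $Q_i$ and starting table $W_i$. Its *premises* are its literals over $S_{i-1}$ that are not in $W$.

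**Definition 3.4 (Layered resolution).** Let $G$ be a set of literals over $S_i$. Choose a set $X$ with $G\cap C_i\subseteq X\subseteq C_i$, and an $i$-proof $T$ of $X$. An *$i$-resolvent* of $G$ consists of:

1. the literals of $G$ over $S_{i-1}$;
2. the premises of $T$;
3. the complement of one premise of $T'$, for each $\mathit{not}\ B\in G$ with $B\in C_i$ and each $i$-proof $T'$ of $X\cup\{B\}$.

If some such $T'$ has no premise, this choice of $X$ gives no resolvent. A set $G$ of literals over $S$ *succeeds under layered resolution* if there is a sequence $G=G_n,\dots,G_0$ in which each $G_{i-1}$ is an $i$-resolvent of $G_i$.

This search is also finite, and $G_0$ is necessarily empty. Item 3 plays the role of negation as failure.

As an illustration, take

$$q\leftarrow\mathit{not}\ a,\,\mathit{not}\ b.\qquad r\leftarrow\mathit{not}\ a.\qquad a\leftarrow\mathit{not}\ b.\qquad b\leftarrow\mathit{not}\ a.$$

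with $C_1=\{a,b\}$ and $C_2=\{q,r\}$. The goal $\{r\}$ has the resolvent $\{\mathit{not}\ a\}$. This succeeds with $X=\{b\}$, because $\{a,b\}$ has no $1$-proof.

The goal $\{q\}$ has only the resolvent $\{\mathit{not}\ a,\mathit{not}\ b\}$. This fails, because whenever $X$ has a $1$-proof, so does $X\cup\{a\}$ or $X\cup\{b\}$. On the other hand, $\{q,r\}$ is a flat resource-based answer set, so the two amended semantics differ.

### 3.1 Properties of the revised procedure

The first theorem is the corrected form of [CF16, Theorem 3.1] for the flat description. It also covers queries posed in a common context, provided later queries may backtrack into earlier ones.

**Theorem 3.1.** *Let $\Pi$ be a finite ground normal program. A query $A_1,\dots,A_k$ succeeds under revised RAS-XSB-resolution (Definition 3.2) if and only if some flat resource-based answer set of $\Pi$ (Definition 2.2) contains $A_1,\dots,A_k$.*

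The second is the corrected form for the layered description. It allows negative literals in the goal, and so, with $n=1$, it also answers such goals for the flat semantics.

**Theorem 3.2.** *Let $\Pi$ be a finite ground normal program with any fixed layering. A set $G$ of literals over $S$ succeeds under layered resolution (Definition 3.4) if and only if some layered resource-based answer set of $\Pi$ (Definition 2.3) satisfies $G$.*

The empty query succeeds under both procedures, so every program has a resource-based answer set of each kind. The proofs are in Appendix C.

## 4 Concluding Remarks

Theorem 3.1 rests on two observations. The atoms in the table always form a consistently supported set, and every such set lies in a maximal one. Conversely, a support list tells the procedure which rules to select. Neither observation involves the cycles of the program, which is why the case analysis of [CF16] can be omitted.

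One might prefer to keep all MCSs as models and give up the calls to XSB. The same proof covers this choice, with the empty table in place of $W$. Started from the empty table, Definition 3.2 succeeds on $A$ exactly when some MCS contains $A$.

Our positive results concern the revised procedures only. We make no claim about the procedure printed in [CF16] under the amended semantics. Layered resolution departs from it further than Definition 3.2 does: it needs a layering as input, and to establish a negative literal it guesses a set $X$ and inspects all the relevant local proofs. We have not studied its efficiency.

## Appendix A: Background on the Original Definitions

This appendix serves only to compare our definitions with those of [CF16] and to check the counterexamples. Appendix C does not depend on it.

**Consistent support.** In [CF16, Definitions A.8 and A.9], an atom $A\in M$ is consistently supported *via* a set $R$ of rules if:

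- $M$ satisfies all bodies in $R$;
- exactly one rule of $R$ has head $A$;
- $A$ occurs in no positive body of $R$;
- every atom $B$ in a positive body of $R$ is consistently supported via a subset of $R$.

The set $M$ is consistently supported if each of its atoms is.

Given a support list, induction on $j$ shows that $A_j$ is consistently supported via $\{\rho_1,\dots,\rho_j\}$. Conversely, the subset used for $B$ in the last condition is proper, since $B$ occurs in none of its positive bodies. Choose a smallest $R$ for each atom of $M$, take from it the rule for that atom, and order the atoms by $|R|$. The result is a support list.

**The operator $\hat\Gamma$.** To compute $\hat\Gamma(I)$, delete the rules containing some $\mathit{not}\ A$ with $A\in I$. Then derive atoms bottom-up, ignoring the remaining negative literals, except that no atom may be obtained by a derivation containing its own negation.

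**Components.** In [CF16], a program is divided into a sequence of components. Whenever an initial segment contains a rule for $A$, it contains all rules for $A$ and for the atoms on which $A$ depends. Hence all rules with heads in one strongly connected component of the dependency graph lie in the same component.

Each component is simplified by the sets chosen below it. One then chooses an MCS of the result that equals $\hat\Gamma(I)$ for some set $I$ of its rule heads. The union of the chosen sets is a resource-based answer set.

## Appendix B: Proofs from Section 2

*Proof of Proposition 2.1.* (a) For $P_1$ we have $\Gamma(\emptyset)=\{b,c\}$ and $\Gamma(\{b,c\})=\Gamma(\{c\})=\{c\}$. So $W^+=\{c\}$ and $W^-=\{b,d\}$. The query $b$ fails under XSB-resolution, and hence by case 2.b of [CF16, Definition 3.5]. The cases added there to XSB concern undefined subgoals, and $P_1$ has none.

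The first rule shows that $\{b\}$ is consistently supported. No consistently supported set contains $d$, whose only rule needs $d$ itself. None contains both $b$ and $c$, since the only rule for $b$ needs $\mathit{not}\ c$. So $\{b\}$ is an MCS, which settles the flat description.

The dependency graph is strongly connected, so $P_1$ is its own only component. For $I=\{b,d\}$ the rule for $c$ is deleted and $\hat\Gamma(I)=\{b\}$. This settles the layered description.

(b) The fact $e$ succeeds under XSB-resolution. The other seven rules lie in one component, because $x,y,z,m$ all depend on one another. They do not mention $e$, so we may disregard $e$. It suffices to show that for these rules no $J=\hat\Gamma(I)$ is an MCS.

The rule $x\leftarrow x,m$ never derives a new atom and cannot occur in a support list. The remaining six rules are invariant under the rotation $x\mapsto y\mapsto z\mapsto x$. Put $F=\{x,y,z\}\setminus I$.

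- If $|F|\le 1$, we may assume $F\subseteq\{y\}$. Then $J\subseteq\{x\}$. But $\{x,m\}$ is consistently supported, by $x\leftarrow\mathit{not}\ y$ and $m\leftarrow x,\mathit{not}\ z$. So $J$ is not maximal.
- If $|F|\ge 2$, we may assume $y,z\in F$. Then $x,y\in J$. The only usable rule for $x$ needs $\mathit{not}\ y$, so $J$ is not consistently supported. ∎

Part (a) locates a gap in the completeness argument of [CF16, Lemma D.2]. That argument allows two reasons for a negated atom to remain underived: a positive loop, or the occurrence of its own negation in its derivation. The atom $c$ remains underived for a third reason, namely that the reduct deletes its rule.

## Appendix C: Proofs from Section 3.1

Call a table $T$ *coherent* for a program if its atoms (its positive literals) can be listed so that each is the head of a rule whose body is contained in $T$ and whose positive body atoms come earlier. Since $T$ has no complementary pair, this is a support list for the set of atoms of $T$.

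The table $W$ is coherent for $\Pi$. Indeed, by (1), $W^+$ is derived by rules whose negative literals all lie in $W$, and we list it in order of derivation.

**Lemma C.1.** *Let a list $G$ of literals be called on a table $T$ as in Definition 3.2, for any program.*

*(a) If $T$ is coherent and the call succeeds leaving $T'$, then $T'$ is coherent and contains $T$ and $G$.*

*(b) If a consistently supported set $M$ satisfies $T$ and $G$, then the call can succeed leaving a table satisfied by $M$.*

*Proof.* (a) Along a successful sequence of selections the table only grows, and each literal is in the table when its call succeeds. A literal is added only when its complement is absent. Adding a negative literal preserves coherence. An atom is added only when the body of one of its rules is already in the table, so it can be appended to the list.

(b) Fix a support list of $M$, and select $\rho_j$ whenever $A_j$ is resolved. Then $M$ satisfies every literal called, and hence every literal ever in the table. So the complement of a called literal is never in the table, and the tests for it in cases 1 and 3 never cause failure. Indices strictly decrease along nested calls of atoms, so no atom is called inside its own call and the recursion ends. Thus every call succeeds. ∎

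*Proof of Theorem 3.1.* Suppose the query succeeds. By Lemma C.1(a), the atoms of the final table form a consistently supported set containing $W^+$ and $A_1,\dots,A_k$. As $S$ is finite, this set lies in an MCS, which is then a flat resource-based answer set.

Conversely, let $M$ be a flat resource-based answer set containing $A_1,\dots,A_k$. By (2), $M\models W$, so the query succeeds by Lemma C.1(b). ∎

For the layered semantics we apply the same lemma to the programs $Q_i$.

**Lemma C.2.** *Let $Y\subseteq S_{i-1}$ satisfy $W_{i-1}$, and let $X\subseteq C_i$. Then $X$ is contained in an $i$-candidate over $Y$ if and only if $Y$ satisfies the premises of some $i$-proof of $X$.*

*Proof.* Let $N\supseteq X$ be an $i$-candidate over $Y$. Then $Y\cup N$ is consistently supported for $Q_i$: list $Y$ first, using the added facts, and then $N$. It satisfies $W_i$ and $X$. Lemma C.1(b) gives an $i$-proof of $X$ satisfied by $Y\cup N$, and $Y$ satisfies its premises.

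Conversely, let $Y$ satisfy the premises of an $i$-proof $T$ of $X$. The table $W_i$ is coherent for $Q_i$: list its atoms in $S_{i-1}$ by the added facts, and then those in $C_i$ as for $W$. By Lemma C.1(a), $T$ is coherent and contains $W_i$ and $X$.

Put $N=T\cap C_i$, so that $X\subseteq N$. Every literal of $T$ over $S_{i-1}$ is a premise or lies in $W_{i-1}$. Hence $Y\cup N$ satisfies $T$, and in particular $W_i$. The list witnessing the coherence of $T$, restricted to $N$, is therefore a support list for $\Pi_i[Y]$. So $N$ is an $i$-candidate over $Y$. ∎

*Proof of Theorem 3.2.* The only $0$-set satisfies the only goal over $S_0$, the empty one. By induction it is enough to show, for $i\ge1$ and $G$ over $S_i$, that

> some $i$-set satisfies $G$ if and only if some $(i-1)$-set satisfies some $i$-resolvent of $G$.

Every $(i-1)$-set satisfies $W_{i-1}$, so Lemma C.2 applies to it.

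Let an $i$-set $Y\cup N$ satisfy $G$, and choose $X=N$ in Definition 3.4. By Lemma C.2, there is an $i$-proof $T$ of $N$ whose premises $Y$ satisfies. If $\mathit{not}\ B\in G$ with $B\in C_i$, then $B\notin N$, so by maximality no $i$-candidate over $Y$ contains $N\cup\{B\}$. By Lemma C.2, every $i$-proof of $N\cup\{B\}$ has a premise false in $Y$. Choosing these premises in item 3 gives a resolvent satisfied by $Y$.

Conversely, let an $(i-1)$-set $Y$ satisfy a resolvent built from $X$ and $T$. By item 2 and Lemma C.2, $X$ lies in an $i$-candidate over $Y$, and hence in a maximal one, $N$. The $i$-set $Y\cup N$ satisfies the literals of $G$ over $S_{i-1}$ by item 1, and it contains $G\cap C_i\subseteq X$.

It remains to exclude that $\mathit{not}\ B\in G$ for some $B\in N$. In that case $X\cup\{B\}\subseteq N$, so by Lemma C.2, $Y$ satisfies all premises of some $i$-proof of $X\cup\{B\}$. This contradicts item 3. Hence $Y\cup N\models G$. ∎
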